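# Dimension-free convergence properties of rank-one secant methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lopes and Martínez studied a family of rank-one secant methods in $\mathbb R^n$ that includes the inverse Column-Updating method. They showed, through a $2n$-step argument, that Q-linear convergence with bounded matrices and inverses is R-superlinear. We obtain stronger theorems in which the dimension plays no role. We assume that the derivative is invertible and Hölder continuous with exponent $\gamma$ at the solution, that the iterates converge R-linearly, that the inverse approximations $H_k$ are bounded, and that the residuals are bounded by a multiple of the steps.

In a Hilbert space, the R-convergence factor is then at most a constant times $c^{\gamma/(2+2\gamma)}$, where $c$ is the logarithmic capacity of the spectrum of $F'(x_*)H_0$. So convergence is R-superlinear when $c=0$, even if the initial error operator is not compact. When $c>0$, superlinear convergence fails for affine maps and generic initial points. If the singular values of $I-F'(x_*)H_0$ are $O(j^{-\beta})$, the $k$-th error is at most $(Ck^{-\theta})^k$ for every $\theta<\beta$, with $C$ independent of the dimension, and no $\theta>\beta$ is possible in general. For large $\beta$, a bound with a smaller exponent holds in all Banach spaces. It covers the inverse Column-Updating method in the maximum norm.

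**Key words.** Nonlinear equations, secant methods, inverse Column-Updating method, superlinear convergence, logarithmic capacity.

## 1 Introduction

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a differentiable map in $\mathbb R^n$ or, more generally, in a real Banach space $X$. Its derivative is written $J(x)$, and $J_*$ is the derivative at a solution $x_*$.

A rank-one secant method keeps an approximation $H_k$ of the inverse derivative and iterates

$$x_{k+1}=x_k-H_kF(x_k).$$

It then adds to $H_k$ an operator of rank one, chosen so that

$$H_{k+1}[F(x_{k+1})-F(x_k)]=x_{k+1}-x_k .$$

The two methods of Broyden [1965] use least-change corrections. The inverse Column-Updating method (ICUM) of Martínez and Zambaldi [1992] alters a single column. This is cheaper, but the associated projection is oblique, so the least-change theory of Broyden, Dennis and Moré [1973] does not apply.

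Lopes and Martínez [1995, Theorem 2.1] treated all rank-one updates in $\mathbb R^n$ that satisfy an angle condition. They assumed a Lipschitz condition on $J$, Q-linear convergence, and boundedness of $H_k$ and $H_k^{-1}$. Their conclusion is

$$\|x_{k+2n}-x_*\|/\|x_k-x_*\|\to0, \tag{1.2}$$

and hence R-superlinear convergence. The proof rests on the theorem of Gay [1979] that these methods solve linear systems in $2n$ steps. Gay also proved $2n$-step quadratic convergence of Broyden's method, and Mannel [2021] reduced the number of steps for partly affine systems. Estimates such as (1.2) say nothing about a run of fewer than $2n$ iterations, which is the usual situation in large problems.

The dimension-free superlinear results known to us concern Broyden-like, least-change updates. Sachs [1986], Griewank [1987] and Kelley and Sachs [1991] established Q-superlinear convergence in Hilbert space under compactness conditions on the initial error operator. Griewank also related the speed of convergence to the essential norm and the singular values of that operator. Hwang and Kelley [1992] considered Broyden's method in Banach spaces. Lin, Ye and Zhang [2021] obtained explicit bounds $(C/\sqrt k)^k$ for both of Broyden's methods when the initial error is small in the Frobenius norm. For the direct Column-Updating method in Hilbert space, see Gomes-Ruggiero and Martínez [1992].

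For linear equations, the link between superlinear convergence of optimal polynomial methods and spectra of capacity zero is classical; see Halmos [1971] and Nevanlinna [1993]. We show that the same condition governs the whole family of Lopes and Martínez, although its members need not minimize anything and the nonlinear terms can enlarge the Krylov space at every step.

The plan of the paper is the following. In Section 2, under hypotheses weaker than those of Lopes and Martínez, we bound the R-convergence factor in Hilbert space by a power of the capacity of the spectrum of $J_*H_0$. Under the same hypotheses, Section 3 gives a dimension-free rate when the singular values of $I-J_*H_0$ decay like a power. Section 4 treats Banach spaces, and thereby ICUM in the maximum norm, when that power is large. Section 5 shows that neither the capacity condition nor the exponent of Section 3 can be improved. Section 6 contains a summary and open questions.

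## 2 The general algorithm and the capacity of the spectrum

Let $X$ be a real Banach space and $\Omega\subset X$ an open convex set. Let $F\in C^1(\Omega,X)$, $x_*\in\Omega$ and $F(x_*)=0$. We suppose that $J_*$ is invertible and that, for some $\gamma\in(0,1]$ and $M\ge1$,

$$\|J_*\|\le M,\qquad \|J_*^{-1}\|\le M,\qquad \|J(x)-J_*\|\le M\|x-x_*\|^\gamma\quad(x\in\Omega). \tag{2.1}$$

Integration along a segment gives

$$\|F(z)-F(x)-J_*(z-x)\|\le M^2\max\{\|x-x_*\|,\|z-x_*\|\}^\gamma\,\|J_*(z-x)\|. \tag{2.2}$$

For a vector $w$ and a functional $\varphi$, we write $w\varphi$ for the operator $z\mapsto\varphi(z)w$. In a Hilbert space, functionals are identified with vectors.

**Algorithm 2.1.** Let $x_0\in\Omega$, a bounded operator $H_0$ and $\alpha\in(0,1]$ be given. For $k=0,1,2,\dots$:

*Step 1.* Set

$$s_k=-H_kF(x_k),\qquad x_{k+1}=x_k+s_k,\qquad y_k=F(x_{k+1})-F(x_k). \tag{2.3}$$

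Terminate if $y_k=0$.

*Step 2.* Select a functional $u_k$ with

$$\|u_k\|=1,\qquad |u_k(y_k)|\ge\alpha\|y_k\|. \tag{2.4}$$

*Step 3.* Set

$$H_{k+1}=H_k+\frac{(s_k-H_ky_k)\,u_k}{u_k(y_k)}. \tag{2.5}$$

Broyden's "good" and "bad" methods take $u_k$ parallel to $H_k^*s_k$ and to $y_k$, respectively. ICUM takes the coordinate functional of an entry of $y_k$ of largest modulus. We write $\varepsilon_k=\|x_k-x_*\|$.

**Assumption A.** The algorithm generates an infinite sequence in $\Omega$, and there is $r\in(0,1)$ such that, for all $k$,

$$\varepsilon_k\le Mr^k,\qquad \|H_k\|\le M,\qquad \|F(x_k)\|\le M\|s_k\|. \tag{2.6}$$

The last inequality holds if $\|H_k^{-1}\|\le M$. Thus the hypotheses of Lopes and Martínez imply ours, with $\gamma=1$. **Condition (2.1) and Assumption A are in force in all lemmas and theorems of Sections 2–4.** The letter $C$ denotes constants, not always the same, that depend only on $\alpha,\gamma,M,r$.

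The *initial error operator* is

$$E=I-J_*H_0 .$$

Let $k_0\ge0$ be the first integer with $M^2(Mr^{k_0})^\gamma\le1/3$. In the lemmas and proofs of Sections 2–4 we discard the first $k_0$ iterations and renumber the others from zero, while $E$ keeps its original meaning. This preserves (2.6) and $\limsup\varepsilon_k^{1/k}$. In a bound of the form $(Ck^{-\theta})^k$ it changes only the constant. With the new numbering, put

$$E_k=I-J_*H_k,\quad d_k=\frac{y_k}{\|y_k\|},\quad \varphi_k=\frac{u_k}{u_k(d_k)},\quad g_k=\frac{y_k-J_*s_k}{\|y_k\|},\quad w_k=E_kd_k-g_k .$$

Then $\operatorname{rank}(E_0-E)\le k_0$, $\varphi_k(d_k)=1$ and $1\le\|\varphi_k\|\le1/\alpha$. Let $B=(3+2M^2)/\alpha$, so that $\|E\|\le B$.

**Lemma 2.1.** *There are real numbers $\eta_k\neq0$ such that*

$$E_{k+1}=E_k-w_k\varphi_k,\qquad w_k=\eta_k(d_{k+1}-g_{k+1}), \tag{2.7}$$

$$\|E_k\|\le B,\qquad |\eta_k|\le|\eta_k|\,\|\varphi_k\|\le B, \tag{2.8}$$

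$$\varepsilon_{k+1}\le C|\eta_k|\varepsilon_k,\qquad \|g_k\|\le C\varepsilon_k^\gamma. \tag{2.9}$$

*Moreover, for $j\ge l-1$,*

$$E_ld_j=g_j+\sum_{i=l}^{j}\eta_i\varphi_i(d_j)(d_{i+1}-g_{i+1}). \tag{2.10}$$

**Proof.** We have $\|y_k\|w_k=J_*(s_k-H_ky_k)$, so the first identity in (2.7) is (2.5). Since $s_k-H_ky_k=-H_kF(x_{k+1})$,

$$s_{k+1}=(s_k-H_ky_k)\Big(1-\frac{u_k(F(x_{k+1}))}{u_k(y_k)}\Big),\qquad\text{that is,}\qquad J_*s_{k+1}=-\varphi_k(F(x_k))\,w_k .$$

The sequence is infinite, so $s_{k+1}\ne0$. Also $J_*s_{k+1}=\|y_{k+1}\|(d_{k+1}-g_{k+1})$. The second identity in (2.7) follows, with

$$\eta_k=-\|y_{k+1}\|/\varphi_k(F(x_k)).$$

By (2.2) and the choice of $k_0$, the ratios $\|y_k\|/\|J_*s_k\|$ and $\|F(x_k)\|/\|J_*(x_k-x_*)\|$ lie in $[2/3,4/3]$, and

$$\|g_k\|\le\tfrac32M^2\max\{\varepsilon_k,\varepsilon_{k+1}\}^\gamma\le\tfrac12 .$$

Now $\|E_k\|\le1+M^2$ and $|\eta_k|\le2\|w_k\|\le3+2M^2$, which proves (2.8). The last inequality in (2.6) gives $\varepsilon_{k+1}\le C\|y_{k+1}\|$, and $\|y_{k+1}\|\le|\eta_k|\,\|F(x_k)\|/\alpha$. This proves the first part of (2.9). In particular $\varepsilon_{k+1}\le C\varepsilon_k$, which gives the second part.

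Finally, (2.10) follows from $E_{j+1}d_j=g_j$ and $E_l=E_{j+1}+\sum_{i=l}^jw_i\varphi_i$. QED.

The next lemma is a quantitative, nonlinear form of the termination mechanism studied by Gay [1979], Gerber and Luk [1981] and O'Leary [1995]. For a polynomial $Q$, let $|Q|$ be the sum of the moduli of its coefficients. Put

$$\Pi_{k,m}=E_{k+2m-1}\cdots E_{k+3}E_{k+1}.$$

**Lemma 2.2.** *For every $k\geq 0$ and every real monic polynomial $Q$ of degree $m\ge1$,*

$$|\eta_k\cdots\eta_{k+2m-1}|\le\|\Pi_{k,m}Q(E_k)d_k\|+C^m|Q|\,\varepsilon_k^\gamma, \tag{2.11}$$

$$\varepsilon_{k+2m}\le C^m\varepsilon_k\big(\|\Pi_{k,m}Q(E_k)d_k\|+|Q|\,\varepsilon_k^\gamma\big). \tag{2.12}$$

**Proof.** By (2.8) and (2.9), $\|g_i\|\le\omega:=C^m\varepsilon_k^\gamma$ for $k\le i\le k+2m$. For $k\le a\le b$, call an expression

$$z=\sum_{j=a}^bc_jd_j+e$$

a *representation on $[a,b]$*. Its *leading coefficient* is $c_b$. Its *size* is $\mu+\|e\|/\omega$, where $\mu=\max_j2^{j-k}|c_j|$.

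Suppose that $l\in\{a,a+1\}$ and $l\le b<k+2m$. By (2.10), $E_lz=\sum_{i=l}^bc'_{i+1}d_{i+1}+e'$, where

$$c'_{i+1}=\eta_i\sum_{j=i}^bc_j\varphi_i(d_j),\qquad e'=E_le+\sum_{j=a}^bc_jg_j-\sum_{i=l}^bc'_{i+1}g_{i+1}.$$

This is a representation on $[l+1,b+1]$ with leading coefficient $\eta_bc_b$. We have $|c'_{i+1}|\le2B\mu\,2^{k-i}$. Hence $\mu'\le4B\mu$ and $\|e'\|\le B\|e\|+10B\mu\omega$, so the size grows by a factor of at most $14B$.

Start with $d_k$, which has size one, and apply this rule repeatedly with $l=k$, adding zero coefficients when needed. Combining the powers of $E_k$, we obtain a representation of $Q(E_k)d_k$ on $[k,k+m]$. Its leading coefficient is $\eta_k\cdots\eta_{k+m-1}$ and its size is at most $(14B)^m|Q|$.

Next apply $E_{k+1},E_{k+3},\dots,E_{k+2m-1}$ in this order. After $i$ applications the interval is $[k+2i,k+m+i]$, so the rule can be used again as long as $i<m$. At the end,

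$$\Pi_{k,m}Q(E_k)d_k=\eta_k\cdots\eta_{k+2m-1}\,d_{k+2m}+e,\qquad\|e\|\le(14B)^{2m}|Q|\,\omega .$$

This proves (2.11), and (2.12) follows from (2.9). QED.

For a bounded operator $A$, define

$$\sigma_j(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<j\},\qquad D_l(A)=\sup\big|\det\big(\psi_i(Az_j)\big)_{i,j=1}^l\big|.$$

The supremum is over vectors $z_j$ and functionals $\psi_i$ of norm at most one, and $D_0=1$.

Between Hilbert spaces, $D_l(A)$ is the norm of the $l$-th exterior power of $A$. In that case the supremum may be restricted to orthonormal systems, and $D_l(AA')\le D_l(A)D_l(A')$. If $A$ is also compact, the $\sigma_j(A)$ are its singular values and $D_l(A)=\sigma_1(A)\cdots\sigma_l(A)$.

The following determinant bound is of the type used for GMRES by Moret [1997].

**Lemma 2.3.** *Fix $k$, and let $a_j=a_{k,j}$ be the minimum of $\|Q(E_k)d_k\|$ over real monic polynomials of degree $j$. Then $a_{j+1}\le Ba_j$ and $a_j\le D_j(E_k)$. The minimum is attained at a polynomial $Q_j$ with $|Q_j|\le(4B)^j$.*

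**Proof.** The minimum exists, being a distance to a finite-dimensional subspace. Multiplying a minimizer by the variable shows that $a_{j+1}\le Ba_j$.

Let $|\zeta|>3B$. For every vector $z$ we have $\|(E_k-\zeta I)z\|\ge\|E_kz\|$ if $\zeta$ is real, and in general

$$\|(E_k^2-2\operatorname{Re}\zeta\,E_k+|\zeta|^2I)z\|\ge2B^2\|z\|\ge\|E_k^2z\|.$$

So the zeros of a minimizer with modulus greater than $3B$ can be replaced by $0$. This gives $|Q_j|\le(1+3B)^j$.

Suppose that $a_m>0$, and let $v_j=Q_j(E_k)d_k/a_j$ for $0\le j\le m$. The unit vector $v_j$ is at distance one from $\mathcal K_j=\operatorname{span}\{v_0,\dots,v_{j-1}\}$, and

$$E_kv_{j-1}\in(a_j/a_{j-1})\,v_j+\mathcal K_j . \tag{2.13}$$

By the Hahn–Banach theorem there is a functional $\psi_j$ of norm one that vanishes on $\mathcal K_j$ and has $\psi_j(v_j)=1$. The matrix $(\psi_i(E_kv_{j-1}))_{i,j=1}^m$ is triangular, with determinant $a_m$. Hence $a_m\le D_m(E_k)$. QED.

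In a Hilbert space the $v_j$ are orthonormal: they are the Arnoldi vectors of $E_k$ and $d_k$.

Let $\operatorname{sp}(A)$ be the spectrum of the complexification of $A$. For a nonempty compact set $\Sigma\subset\mathbb C$, put

$$\operatorname{cap}\Sigma=\inf\Big\{\max_\Sigma|p|^{1/\deg p}:\ p\text{ monic},\ \deg p\ge1\Big\}.$$

By the Fekete–Szegő theorem this is the logarithmic capacity, and it is zero for countable $\Sigma$ (see Ransford [1995]). Clearly $\operatorname{cap}\operatorname{sp}(E)=\operatorname{cap}\operatorname{sp}(I-E)$.

The operator $E_k-E$ can have rank of order $k$, so a polynomial that is small at $E$ need not be small at $E_k$. The next lemma overcomes this difficulty. Write $P_k=|\eta_0\cdots\eta_{k-1}|$.

**Lemma 2.4.** *Let $X$ be a Hilbert space and let $\operatorname{cap}\operatorname{sp}(E)<\lambda<1$. If $m\geq1$ and $N=k+m+1$ is sufficiently large, then*

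$$P_k\,a_{k,m}\le C^N\lambda^m. \tag{2.14}$$

*The threshold for $N$ may depend on $\lambda$ and $E$, but $C$ does not.*

**Proof.** Take a monic $p$ with $|p|<\lambda^{\deg p}$ on $\operatorname{sp}(E)$. Projecting its zeros onto the disc $|\zeta|\le B$ does not increase $|p|$ on that disc. Multiply the result by its conjugate polynomial and take a high power. Since $\operatorname{sp}(E)$ is symmetric about the real axis, the spectral radius formula gives a real monic $q$ of some degree $\nu$, with zeros in the disc, such that

$$\|q(E)\|\le\lambda^\nu .$$

Below, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $q$ fixed, uniformly in $k$ and $m$. We may assume $a_{k,m}>0$.

*(i) A single recurrence for the secant and Arnoldi vectors.* Recall that $v_0=d_k$, and set

$$(z_0,\dots,z_{N-1})=(d_0,\dots,d_k,v_1,\dots,v_m),$$

$$(h_0,\dots,h_{N-2})=(\eta_0,\dots,\eta_{k-1},a_1/a_0,\dots,a_m/a_{m-1}).$$

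Then $0<|h_j|\le B$ and $\prod_j|h_j|=P_ka_{k,m}$.

Let $b_i=b_i'+b_i''$, where $b_i'=\eta_{i-1}\varphi_{i-1}$ for $1\le i\le k$, $b_i''=E_k^*z_i$ for $i\ge k$, and each is zero otherwise. Then $\|b_i\|\le2B$ and

$$E_0z_j=h_jz_{j+1}+\sum_{i\le j}\langle b_i,z_j\rangle z_i+\tilde g_j\qquad(0\le j\le N-2), \tag{2.15}$$

where $\tilde g_j$ is a combination of $g_0,\dots,g_k$ with coefficients of modulus at most $2B$. For $j<k$ this is (2.10). For $j\ge k$ it follows from (2.13) and $E_0=E_k+\sum_{i<k}w_i\varphi_i$.

Define $Z:\mathbb R^N\to X$ by $Ze_j=z_j$, where $e_0,\dots,e_{N-1}$ is the canonical basis. Let $U$ be the upper triangular $N\times N$ matrix with $U_{ij}=\langle b_i,z_j\rangle$ for $i\le j$. Let $W$ be $U$ with the subdiagonal entries $W_{j+1,j}=h_j$ added. We have $\|Z\|\le\sqrt N$ and $\|W\|\le2BN$.

Call an operator *negligible* if it is the sum of one of rank $O(\sqrt N)$ and one whose norm is $O(N^{-s})$ for every $s$. Then $G=EZ-ZW$ is negligible. Indeed, by (2.15), its last column, the term $(E-E_0)Z$ and the $g_i$ with $i<\sqrt N$ contribute rank $O(\sqrt N)$. The other $g_i$ contribute norm $O(\sqrt N\,r^{\gamma\sqrt N})$. Since

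$$E^jZ-ZW^j=\sum_{i<j}E^iGW^{j-1-i},$$

the operator $q(E)Z-Zq(W)$ is negligible too.

*(ii) A triangular matrix.* Define $Ye_j=e_j$ for $j<\nu$, and $Ye_j=q(W)e_{j-\nu}$ for $\nu\le j<N$. Thus $Y=q(W)V+V'$, where $V$ is a shift of norm one and $V'$ is an orthogonal projection of rank $\nu$.

The matrix $Y$ is upper triangular. Its diagonal consists of $\nu$ ones and the products $h_i\cdots h_{i+\nu-1}$ for $0\le i<N-\nu$. Each $h_j$ occurs at most $\nu$ times, and only $\nu(\nu-1)$ occurrences are missing in all. Hence

$$0<(P_ka_{k,m})^\nu\le B^{\nu^2}|\det Y|. \tag{2.16}$$

*(iii) Expansion of volumes by $Y$.* For real or complex $N\times N$ matrices, let

$$\Delta(A)=\max_lD_l(A)=\prod_i\max\{1,\sigma_i(A)\}.$$

Then $\Delta(AA')\le\Delta(A)\Delta(A')$ and $\Delta(A+A')\le(1+\|A'\|)^N\Delta(A)$.

We bound $\Delta(U)$ by a device from the theory of dissipative triangular operators (cf. Gohberg and Krein [1969]). Let $f_1,\dots,f_{2N}$ be the list $b_0,z_0,b_1,z_1,\dots$. Let $T$ be the upper triangular matrix with

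$$T_{ij}=\langle f_i,f_j\rangle\quad(i<j),\qquad T_{ii}=1+\|f_i\|^2/2 .$$

Then $T+T^{\mathsf T}-2I$ is a Gram matrix, so all singular values of $T$ are at least one. Since $U$ is a submatrix of $T$,

$$\Delta(U)\le\det T\le\big(\tfrac32(1+2B^2)\big)^N .$$

Each linear factor $W-\zeta I$ of $q(W)$ differs from $U$ by a matrix of norm at most $2B$. Therefore

$$\Delta(Y)\le2^N\big((1+2B)^N\Delta(U)\big)^\nu\le C^{\nu N}. \tag{2.17}$$

*(iv) Contraction of volumes by $q(E)$.* By (i), $ZY-q(E)ZV$ is negligible. So, for large $N$, there is an integer $\rho=O(\sqrt N)$ such that

$$\sigma_{i+\rho}(ZY)\le\lambda^\nu\sigma_i(Z)+\lambda^\nu\qquad(i\ge1).$$

The last $m$ columns of $Z$ are orthonormal, so $\sigma_i(Z)\ge1$ for $i\le m$. For these $i$ the right-hand side is at most $2\lambda^\nu\sigma_i(Z)$. The first $\rho$ singular values of $ZY$ are bounded by a polynomial in $N$. Since $\rho\log N=o(N)$, we get

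$$D_m(ZY)\le e^{o(N)}(2\lambda^\nu)^mD_m(Z).$$

On the other hand,

$$0<D_m(Z)\le D_m(ZY)\,D_m(Y^{-1})=D_m(ZY)\,\frac{D_{N-m}(Y)}{|\det Y|}.$$

Thus $|\det Y|\le e^{o(N)}(2\lambda^\nu)^m\Delta(Y)$. Combining this with (2.16) and (2.17), and taking $\nu$-th roots, gives (2.14). QED.

We can now prove the main result.

**Theorem 2.1.** *Let $X$ be a Hilbert space, and suppose that (2.1) and Assumption A hold for Algorithm 2.1. Let $c$ be the capacity of the spectrum of $J_*H_0$, where $H_0$ is the operator given to the algorithm. Then*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le C\,c^{\gamma/(2+2\gamma)}, \tag{2.18}$$

*where $C$ depends only on $\alpha,\gamma,M,r$. In particular, the convergence is R-superlinear if $c=0$.*

**Proof.** Let $R=\limsup\varepsilon_k^{1/k}\le r$ and $p=\limsup P_k^{1/k}\le B$. We may assume that $R>0$ and $c<1$. Fix $\lambda\in(c,1)$ and $t\in(0,1/2)$.

For large $K$, put $m=\lfloor tK\rfloor$ and $k=K-2m$. By (2.11) with $Q=Q_m$, and by Lemma 2.4,

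$$P_K\le P_k\big(B^ma_{k,m}+C^m\varepsilon_k^\gamma\big)\le C^K\lambda^m+C^mP_k\varepsilon_k^\gamma .$$

Take $K$-th roots and use also (2.9). There is $b>0$, depending only on $\alpha,\gamma,M,r$, such that

$$R\le e^bp,\qquad p\le\max\big\{e^b\lambda^t,\ e^{bt}(pR^\gamma)^{1-2t}\big\}. \tag{2.19}$$

Put $\xi=-\log R$. If $p$ is bounded by the second entry of the maximum, then $p^{2t}\le e^{bt}R^{\gamma(1-2t)}$. Hence $R^{2t}\le e^{3bt}R^{\gamma(1-2t)}$, which means that

$$t\ge t_*:=\frac{\gamma\xi}{3b+(2+2\gamma)\xi}.$$

So for every $t<t_*$ the first entry applies, and $R\le e^{2b}\lambda^t$. Letting $t\uparrow t_*$ and using $\xi\ge\log(1/r)$, we obtain

$$\log\frac1\lambda\le(\xi+2b)\Big(\frac{2+2\gamma}{\gamma}+\frac{3b}{\gamma\xi}\Big)\le\frac{2+2\gamma}{\gamma}\,\xi+C .$$

Therefore $R\le C\lambda^{\gamma/(2+2\gamma)}$. Now let $\lambda\downarrow c$. QED.

In $\mathbb R^n$ the spectrum is finite, so $c=0$. Moreover, (2.12) with the characteristic polynomial of $E_k$ gives $\varepsilon_{k+2n}=O(\varepsilon_k^{1+\gamma})$, which implies (1.2). Both conclusions of the theorem of Lopes and Martínez are thus recovered.

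In infinite dimension, $c=0$ whenever some nonzero polynomial in $E$ is compact, since the spectrum is then countable. For instance, $H_0$ may be a compact perturbation of an incorrectly scaled inverse $\tau J_*^{-1}$, with $\tau\ne1$. In that case $E$ is not compact, so the following consequence goes beyond the compactness theorems for Broyden's methods as well.

**Corollary 2.1.** *Let $X$ be a Hilbert space and assume (2.1). There is $\delta>0$ with the following property. If $\|x_0-x_*\|\le\delta$, $\|H_0-J_*^{-1}\|\le\delta$ and $\operatorname{cap}\operatorname{sp}(J_*H_0)=0$, then each of Broyden's two methods either reaches $x_*$ or converges to it R-superlinearly.*

**Proof.** These updates use orthogonal projections. Hence one iteration near $x_*$ increases $\|H_k^{-1}-J_*\|$ (good method) or $\|I-J_*H_k\|$ (bad method) by $O(\max\{\varepsilon_k,\varepsilon_{k+1}\}^\gamma)$ at most. The bounded deterioration induction of Broyden, Dennis and Moré [1973] uses only these norm inequalities. For small $\delta$, it gives Q-linear convergence with all $H_k$ in any prescribed neighborhood of $J_*^{-1}$. So Assumption A holds unless $x_*$ is reached.

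For the bad method, (2.4) holds with $\alpha=1$. For the good method, $\langle H_k^*s_k,y_k\rangle\ge\|s_k\|^2/2$ when $\delta$ is small, while $\|H_k^*s_k\|\,\|y_k\|=O(\|s_k\|^2)$. So (2.4) holds with some $\alpha>0$, and Theorem 2.1 applies. QED.

## 3 The general algorithm with a compact initial error

Theorem 2.1 is asymptotic. We now seek bounds that hold at every iteration, including $k<2n$ in $\mathbb R^n$. Suppose that, for some $S,\beta>0$,

$$\sigma_j(E)\le Sj^{-\beta},\qquad j=1,2,\dots \tag{3.1}$$

A bound on the Frobenius norm of $E$, for example, gives (3.1) with $\beta=1/2$. Since $\operatorname{rank}(E_0-E)\le k_0$ and $\|E_0\|\le B$, the operator $E_0$ satisfies (3.1) with a larger constant, which we again call $S$.

In this section and the next, $C$ and the thresholds implicit in "large $K$" may also depend on $S$, $\beta$ and the exponent $\theta$ below. They depend on nothing else.

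**Lemma 3.1.** *Assume (3.1), and let $K\ge1$. Put $\mu=1$ if $X$ is a Hilbert space, and $\mu=K$ otherwise. Then*

$$D_l(E_k)\le(C\mu^2)^KK^{-\beta l}\qquad(0\le k,l\le K). \tag{3.2}$$

**Proof.** The matrix $(\psi_i(E_0z_j))$ is the composition of $E_0$ with maps from and to Euclidean $\mathbb R^l$, each of norm at most $\sqrt l$. Its $j$-th singular value is therefore at most $l\sigma_j(E_0)$. In a Hilbert space, with orthonormal systems, the factor $l$ is absent. Hence

$$K^{\beta l}D_l(E_0)\le\mu^l\Big(\frac{(S^{1/\beta}K)^l}{l!}\Big)^\beta\le\mu^K\exp(\beta S^{1/\beta}K).$$

Next we claim that, for $1\le l\le K$,

$$D_l(E_{k+1})\le(1+\mu/\alpha)\big(D_l(E_k)+\mu\|g_k\|D_{l-1}(E_k)\big). \tag{3.3}$$

Expand $\det(\psi_i(E_kz_j-\varphi_k(z_j)w_k))$ by multilinearity. Terms with two columns coming from $w_k$ vanish. Besides $\det(\psi_i(E_kz_j))$, there remain $l$ terms. Each is $-\varphi_k(z_j)$ times a determinant whose $j$-th column is $(\psi_i(E_kd_k)-\psi_i(g_k))_i$. Such a determinant has modulus at most $D_l(E_k)+l\|g_k\|D_{l-1}(E_k)$. This proves (3.3) with $\mu=K$.

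In a Hilbert space, rotate the two orthonormal systems within their spans so that $\varphi_k(z_j)=0$ and $\psi_j(g_k)=0$ for $j\ge2$. Both factors $l$ then become one, which gives (3.3) with $\mu=1$.

By (3.3), passing from $k$ to $k+1$ multiplies $\max_{l\le K}K^{\beta l}D_l(E_k)$ by at most $(2\mu/\alpha)(1+K^{\beta+1}\|g_k\|)$. Since $\|g_k\|\le Cr^{\gamma k}$,

$$\prod_{k\ge0}\big(1+K^{\beta+1}\|g_k\|\big)\le\exp\big(C(1+\log K)^2\big),$$

and the right-hand side is at most exponential in $K$. This proves (3.2). QED.

**Lemma 3.2.** *Let $0<t\le\gamma/8$, $\theta>0$ and $0<\varrho<1$, and suppose that $\varepsilon_k\le A\varrho^k$ for all $k$. Suppose also that for all $K\ge K_1$, with $m=\lfloor tK\rfloor$ and $k=K-2m$,*

$$\varepsilon_K\le\varepsilon_k\big(K^{-2\theta m}+\varrho^{-\gamma K/8}\varepsilon_k^\gamma\big). \tag{3.4}$$

*Then $\varepsilon_K\le(C'K^{-\theta})^K$ for all $K\ge1$, where $C'$ depends only on $\gamma,t,\theta,\varrho,A,K_1$.*

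**Proof.** All thresholds in this proof depend only on the listed quantities. Put $\xi_k=-k^{-1}\log\varepsilon_k$, $\ell=-\log\varrho$ and $\tau=2m/K$. For large $K$ we have $3K/4\le k<K$, $\tau\ge t$ and $\xi_k\ge\ell/2$. Consequently

$$\gamma k\xi_k-\gamma K\ell/8\ge\gamma K\xi_k/2\ge4m\xi_k .$$

Taking logarithms in (3.4), we find

$$K\xi_K\ge k\xi_k+2m\min\{2\xi_k,\theta\log K\}-\log2 .$$

Hence, for large $K$,

$$\xi_K\ge\min\big\{(1+t/2)\xi_k,\ (1-\tau)\xi_k+\tau\theta\log K-1\big\}. \tag{3.5}$$

The second entry is at least $t\theta\log K-1$. So any positive lower bound for $\xi_k$ that is valid from some index on improves by the factor $1+t/2$ from a later index on. Start with $\ell/2$ and repeat this finitely many times. We obtain $K_2$ such that (3.5) holds and $\xi_K\ge2\theta/t$ for all $K\ge K_2$.

Let $b=\max\{(\theta+1)/t,\ \theta\log(2K_2)\}$. We prove by induction that

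$$\xi_K\ge\theta\log K-b\qquad(K\ge K_2).$$

This is clear for $K\le2K_2$. For larger $K$ we have $K_2\le k<K$, so the inductive hypothesis gives $\xi_k\ge\theta\log K-b-\theta$. The first entry in (3.5) is at least $\xi_k+\theta$. The second is at least $\theta\log K-b+tb-\theta-1$. Both are at least $\theta\log K-b$, as required.

The indices $K<K_2$ are covered by enlarging $C'$. QED.

**Theorem 3.1.** *Let $X$ be a Hilbert space, and suppose that (2.1), Assumption A and (3.1) hold. For every $\theta\in(0,\beta)$,*

$$\|x_k-x_*\|\le\big(Ck^{-\theta}\big)^k,\qquad k=1,2,\dots, \tag{3.6}$$

*where $C$ depends only on $\alpha,\gamma,M,r,S,\beta,\theta$.*

**Proof.** We first obtain a smaller exponent. By (2.12) and Lemma 2.3,

$$\varepsilon_{k+2m}\le C_1^m\varepsilon_k\big(D_m(E_k)+\varepsilon_k^\gamma\big), \tag{3.7}$$

where $C_1\ge1$ depends only on $\alpha,\gamma,M,r$. Fix $t_0\in(0,\gamma/8]$ such that $C_1^{t_0}\le r^{-\gamma/8}$.

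For $m=\lfloor t_0K\rfloor$, $k=K-2m$ and large $K$, Lemma 3.1 gives $C_1^mD_m(E_k)\le K^{-\beta m/2}$. Lemma 3.2, with $\varrho=r$, yields

$$\varepsilon_K\le(CK^{-\beta/4})^K. \tag{3.8}$$

To reach the full exponent, we use the fact that $\Pi_{k,m}$ also contracts volumes. Put $\delta=(\beta-\theta)/(2\beta)$, so that $\beta(1-\delta)>\theta$. For large $K$, set

$$m=\lfloor\gamma K/8\rfloor,\quad k=K-2m,\quad m'=\lfloor(1-\delta)m\rfloor,\quad L=m-m',\quad\lambda=K^{-\beta m'}.$$

We claim that, for some $C_2>1$ with the same dependence as $C$,

$$\varepsilon_K\le C_2^K\varepsilon_k\big(\lambda^2+\varepsilon_k^\gamma\big). \tag{3.9}$$

If $a_{k,m}=0$, this follows from (2.12) with $Q=Q_m$.

Otherwise, let $\Pi=\Pi_{k,m'}$. Let $\sigma_1\ge\dots\ge\sigma_L$ be the singular values of its restriction to the span of the orthonormal vectors $v_{m'+1},\dots,v_m$. By Lemma 3.1,

$$\sigma_1\cdots\sigma_l\le D_l(\Pi)\le C^{Km'}\lambda^l\qquad(0\le l\le L).$$

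Give this span the Euclidean norm $\|v\|_\Pi=(\|\Pi v\|^2+\lambda^2\|v\|^2)^{1/2}$. Apply the Gram–Schmidt process for this norm, without normalization, to $v_{m'+1},\dots,v_m$. The product of the norms of the resulting vectors is

$$\prod_{i=1}^L(\sigma_i^2+\lambda^2)^{1/2}\le2^{L/2}\prod_{i=1}^L\max\{\sigma_i,\lambda\}\le2^{L/2}C^{Km'}\lambda^L .$$

Since $m'/L\le1/\delta$, one of these vectors,

$$v=v_j+\sum_{m'<i<j}c_iv_i\qquad(m'<j\le m),$$

satisfies $\|v\|_\Pi\le C^K\lambda$. Thus $\|\Pi v\|\le C^K\lambda$ and $|c_i|\le C^K$. The polynomial

$$Q=Q_j+\sum_{m'<i<j}c_i\,\frac{a_j}{a_i}\,Q_i$$

is monic of degree $j$, and $Q(E_k)d_k=a_jv$. By Lemmas 2.3 and 3.1, we have $|Q|\le C^K$ and $a_j\le C^K\lambda$. Hence

$$\|\Pi_{k,j}Q(E_k)d_k\|\le B^{j-m'}a_j\|\Pi v\|\le C^K\lambda^2 .$$

Now (2.12) bounds $\varepsilon_{k+2j}$. Since $\varepsilon_K\le C^K\varepsilon_{k+2j}$, the claim (3.9) follows.

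For large $K$ we have $C_2^K\lambda^2\le K^{-2\theta m}$. Put $\varrho=C_2^{-8/\gamma}$. By (3.8), $\varepsilon_k\le A\varrho^k$ for all $k$, with $A$ depending only on the parameters in the statement. Lemma 3.2 with $t=\gamma/8$ gives (3.6). QED.

For Broyden's methods with a small initial error in the Frobenius norm, Lin, Ye and Zhang [2021] reach the exponent $1/2$ with explicit constants. Theorem 3.1 applies to every update satisfying (2.4), under Assumption A, and gives exponents larger than $1/2$ whenever $\beta>1/2$.

## 4 The inverse Column-Updating method in the maximum norm

In the Euclidean norm of $\mathbb R^n$, ICUM is only guaranteed to satisfy (2.4) with $\alpha=n^{-1/2}$. The dimension can then enter (3.6) through $\alpha$. In the maximum norm, ICUM satisfies (2.4) with $\alpha=1$ for all $n$. This motivates a result for general norms.

**Theorem 4.1.** *There is $\beta_0$, depending only on $\alpha,\gamma,M,r$, with the following property. Let $X$ be any real Banach space, and suppose that (2.1), Assumption A and (3.1) hold, with $\beta>\beta_0$. Then*

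$$\|x_k-x_*\|\le\big(Ck^{-(\beta-\beta_0)/2}\big)^k,\qquad k=1,2,\dots, \tag{4.1}$$

*where $C$ depends only on $\alpha,\gamma,M,r,S,\beta$.*

**Proof.** Inequality (3.7) used only Lemmas 2.2 and 2.3, so it holds in $X$. Take $t_0$ as in the proof of Theorem 3.1, and put $\beta_0=6/t_0$.

Let $m=\lfloor t_0K\rfloor$ and $k=K-2m$. For large $K$ we have $3K\le\beta_0m$, and Lemma 3.1 gives

$$C_1^mD_m(E_k)\le K^{3K-\beta m}\le K^{-(\beta-\beta_0)m}.$$

Apply Lemma 3.2 with $\varrho=r$ and $\theta=(\beta-\beta_0)/2$. QED.

As an illustration, suppose that $E$ has entries $\kappa(t_i,t_j)/n$ with $t_i\in[0,1]$. This happens when a discretized integral equation of the second kind is solved with $H_0=I$. Let $\beta$ be an integer, and let $\kappa$ have $\beta$ bounded derivatives in its first variable. Piecewise Taylor approximation on $l$ equal subintervals gives a matrix of rank at most $\beta l$ whose distance from $E$ is $O(l^{-\beta})$ in the maximum norm. So (3.1) holds with $S$ independent of $n$.

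Consequently, if (2.1) and Assumption A hold uniformly in $n$ and $\beta>\beta_0$, then ICUM without restarts obeys one and the same superlinear bound (4.1) on all meshes.

## 5 Lower bounds and examples

In this section $F$ is affine and no iterations are discarded. We first show that capacity zero is necessary. The reason is that Algorithm 2.1 is a polynomial method on such problems. The argument is in the spirit of Nevanlinna [1993] and of the work of Müller [1992] on local capacity, and we include it for completeness.

**Theorem 5.1.** *Let $X$ be a Hilbert space, $F(x)=J_*(x-x_*)$ and $T=J_*H_0$. Suppose that $c=\operatorname{cap}\operatorname{sp}(T)>0$. For all $x_0$ in a dense $G_\delta$ subset of $X$, and for all choices of the $u_k$, Algorithm 2.1 never reaches $x_*$, and every infinite sequence that it generates satisfies*

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\frac{c}{2\|T\|}.$$

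**Proof.** Put $f=F(x_0)$, $b=\|T\|$ and $\mathcal L_k=\operatorname{span}\{Tf,\dots,T^kf\}$. We have $F(x_{k+1})=F(x_k)-J_*H_kF(x_k)$, and the range of $H_{k+1}-H_k$ is spanned by $H_kF(x_{k+1})$. By induction, $F(x_k)\in f+\mathcal L_k$ and the range of $J_*(H_k-H_0)$ lies in $\mathcal L_{k+1}$. Thus

$$F(x_k)=\prod_{i=1}^k(I-\tau_iT)f$$

for some complex numbers $\tau_i$, which depend on $k$ and may be zero. If $x_*$ is reached, we continue the sequence as a constant, and this remains true.

Work in the complexification of $X$. Replace the factor $I-\tau_iT$ by $T-\tau_i^{-1}I$ if $|\tau_i|\ge1/(2b)$, and by $T$ otherwise. Each replacement multiplies the norm of the vector by at most $2b$. Hence

$$(2b)^k\|F(x_k)\|\ge\min_{q\in\mathcal M_k}\|q(T)f\|, \tag{5.1}$$

where $\mathcal M_k$ is the compact set of monic polynomials of degree $k$ with zeros in $|\zeta|\le2b$.

The boundary of $\operatorname{sp}(T)$ is infinite, because $c>0$. Choose points $\zeta_0,\dots,\zeta_k$ on it that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on that boundary. By the maximum principle,

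$$\max_i|q(\zeta_i)|\ge c^k/(k+1)\qquad(q\in\mathcal M_k).$$

Each $\bar\zeta_i$ is a boundary point of $\operatorname{sp}(T^*)$, hence an approximate eigenvalue of $T^*$. So there are unit vectors $\psi_{k,i}$ such that

$$|\langle q(T)f-q(\zeta_i)f,\psi_{k,i}\rangle|\le(c/2)^k\|f\|\qquad(f\in X,\ q\in\mathcal M_k).$$

Multiplying by $\sqrt{-1}$ if necessary, we may assume that $\|\operatorname{Re}\psi_{k,i}\|\ge1/2$.

Let $O_k$ be the open set of all $f\in X$ with $|\langle f,\operatorname{Re}\psi_{k,i}\rangle|>k^{-2}$ for $i=0,\dots,k$. Its complement is a union of $k+1$ slabs of total width at most $4(k+1)/k^2$. By the theorem of Bang [1951], slabs that cover a Euclidean ball have total width at least its diameter. Applying this in the span of the normals, we see that any given ball of $X$ meets $O_k$ for all large $k$.

By Baire's theorem, the vectors $f$ that belong to infinitely many $O_k$ form a dense $G_\delta$ set. For such $f$ and $k$, (5.1) gives

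$$(2b)^k\|F(x_k)\|\ge\frac{c^k}{k^2(k+1)}-(c/2)^k\|f\|.$$

Both assertions follow. QED.

Theorem 5.1 applies to sequences that satisfy Assumption A. Indeed, if $\|I-T\|<1$, Broyden's bad method has $F(x_{k+1})=E_kF(x_k)$ with $\|E_k\|\le\|I-T\|$, and (2.6) follows.

The remaining examples are runs of ICUM that can be computed exactly. Take $X=\ell^2$ with basis $e_0,e_1,\dots$. Let $F(x)=x$, $x_0=e_0$ and $H_0=I-E$, where

$$Ee_j=\omega_je_{j+1},\qquad0<\omega_j\le1/2 .$$

We claim that

$$x_k=\omega_0\cdots\omega_{k-1}e_k,\qquad E_ke_j=\begin{cases}\omega_j\omega_{j+1}e_{j+2},&j<k,\\ \omega_je_{j+1},&j\ge k.\end{cases}$$

Suppose that this holds for $k$. Then $x_{k+1}=E_kx_k$ has the stated form, and $y_k$ is parallel to $e_k-\omega_ke_{k+1}$. So ICUM changes column $k$, and the secant equation $E_{k+1}y_k=0$ gives the stated new column.

In particular $\|E_k\|\le3/4$, so $H_k$ and $H_k^{-1}$ are bounded. The convergence is Q-linear, and (2.4) holds with $\alpha=2/\sqrt5$.

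**Example 1.** Let $\omega_j=(j+1)^{-\beta}/2$. Then $\sigma_j(E)=j^{-\beta}/2$ and

$$\varepsilon_k=2^{-k}(k!)^{-\beta}\ge(k^{-\beta}/2)^k .$$

So (3.6) is false for every $\theta>\beta$.

**Example 2.** Let $\omega_j=2^{-2^v}$, where $2^v$ is the largest power of two that divides $j+1$. Among $2^l$ consecutive indices, each value $v<l$ occurs $2^{l-1-v}$ times. Hence $\|E^{2^l}\|^{1/2^l}\le2^{-l/2}$, so $\operatorname{sp}(E)=\{0\}$ and Theorem 2.1 gives R-superlinear convergence.

However, for every fixed $N$ and all $k=2^l>N$,

$$\varepsilon_{k+N}/\varepsilon_k=\omega_0\cdots\omega_{N-1}.$$

So the conclusion of Theorem 2.1 cannot be strengthened to $N$-step Q-superlinear convergence for any $N$.

## 6 Final remarks

For rank-one secant methods without restarts that satisfy (2.1), (2.4) and Assumption A, we have obtained the following.

(a) In Hilbert space, the R-convergence factor is bounded by a constant times a power of the capacity of $\operatorname{sp}(J_*H_0)$. Capacity zero is sufficient for R-superlinear convergence, and it is necessary for affine problems with generic initial points.

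(b) In Hilbert space, singular values of $I-J_*H_0$ of order $j^{-\beta}$ give the dimension-free bound $(Ck^{-\theta})^k$ for all $\theta<\beta$. The bound can fail for every $\theta>\beta$.

(c) For sufficiently large $\beta$, a dimension-free superlinear bound holds in every Banach space, and in particular for ICUM in the maximum norm.

Apart from Corollary 2.1, our upper bounds assume linear convergence and bounded operators, as the theorem of Lopes and Martínez does. They do not assert local convergence of ICUM. We do not know the best exponent in (2.18), whether (3.6) holds with $\theta=\beta$, or whether Theorem 2.1 remains true in Banach spaces.
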